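# Sign changes under multiplicative noise in Bayesian inverse problems: Inconsistency and a perimeter limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noise is proportional to the signal, measurements are most precise near the zeros of the signal. We show that this precision can make Bayesian inversion fail, even with the exact likelihood and a standard Gaussian prior. We consider $n$ point observations of a generic smooth function in dimension $d\ge2$, with Gaussian multiplicative noise and additive noise of level $\gamma_n\to0$. For squared exponential and similar priors we determine the large data limit of the posterior and of the MAP estimators. Its sign pattern minimizes a perimeter plus a volume discrepancy, with explicit constants, and this gives a sharp threshold on $\gamma_n$ for consistency. Without additive noise every sign change is lost. For sufficiently smooth Matérn priors and no additive noise, the posterior converges to the truth in measure but diverges in $L^1$ at a polynomial rate.

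**Key words.** Bayesian inverse problems, multiplicative noise, posterior inconsistency, MAP estimation, Γ-convergence.

## 1. Introduction

Let $\mathcal G$ be a forward map from a separable Banach space $X$ to the continuous functions on the torus $\mathbb T^d$. We wish to recover $u^\dagger\in X$ from the observations
$$y_j=\eta^m_j\,\mathcal G(u^\dagger)(x_j)+\eta^a_j,\qquad \eta^m_j\sim N(1,\sigma^2),\quad \eta_j^a\sim N(0,\gamma_n^2),\qquad j=1,\dots,n. \tag{1.1}$$
Here $\sigma>0$ is fixed, the $x_j$ are uniformly distributed, and all the variables $x_j,\eta^m_j,\eta^a_j$ are independent. The noise is *mixed* if $\gamma_n>0$ and *purely multiplicative* if $\gamma_n=0$.

Dunlop [7] developed the function space theory of these two models. His well-posedness theorem for purely multiplicative noise requires the forward map to be bounded away from zero. The theorem for mixed noise does not, and he interprets the additive noise as a regularization. Following [5], he proves small noise consistency of MAP estimators for mixed Gaussian noise. He also computes the limiting functional when a fixed finite set of measurements is repeated, and notes that its log-determinant term is needed to obtain the correct minimizers. This suggests a question: *if the signal changes sign, how much of this regularization does consistency require, and what is recovered when there is less?*

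For additive Gaussian noise the large data theory is well developed [8, 15]. An overly smooth prior can slow convergence, to a logarithmic rate for the squared exponential prior, but the posterior remains consistent [18]. The contraction theory for heteroscedastic inverse problems in [17] assumes state-independent variances that are bounded below. Other work on multiplicative noise concerns minimax rates [12] and computation [9, 14]. Priors with full support are known to be capable of inconsistency, through examples built from Dirichlet processes or specially designed mixtures [2, 6, 11]. We know of no result that covers (1.1) when the signal changes sign and $\gamma_n\to0$. The usual route through Schwartz's theorem [16] is obstructed: for $\gamma_n=0$, a smooth candidate has infinite Kullback–Leibler divergence as soon as it has one regular zero at which the truth does not vanish.

In this article we answer the question. Informally, the mechanism is as follows. A candidate that vanishes slightly away from the true zero set predicts a variance $\gamma_n^2$ there, which is far too small. It must therefore cross zero with a slope of roughly $1/\gamma_n$. The prior admits only frequencies up to some $N_n$, and a band-limited function this steep is large throughout a layer around its zero set. The log-determinant term charges $\frac\pi2\log^2(1/\gamma_n)/N_n$ per unit area for this layer. A total variation penalty on the sign thus appears, although neither the prior nor the likelihood contains one.

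The resulting functional is the geometric form of the TV-$L^1$ model studied by Chan and Esedoḡlu [4]. Our proof follows the usual scheme of Γ-convergence for phase transitions [13], though the interfacial energy has a different origin. The passage from expected misfit to posterior uses the ideas of Berk [3] and a sieve as in [2].

### 1.1. Our contributions

- For squared exponential, analytic and certain Gevrey priors, we identify the limit of the posterior and the MAP estimators throughout the range of additive noise levels, with the exact surface tension (Theorem 4.3).
- We deduce a sharp threshold for consistency. For purely multiplicative noise, the limit is obtained from the truth by multiplying it by $-(1+\sigma^{-2})$ wherever it has its less frequent sign (Corollary 4.4).
- For Matérn priors of high order and purely multiplicative noise, we prove convergence in measure together with polynomial divergence in $L^1$ (Theorem 4.7).
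- We show that our hypothesis on the truth is generic. In the case of Theorem 4.3 it is generic even among $C^\infty$ functions (Proposition 2.3).

## 2. The Bayesian approach

Throughout, $d\geq2$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Integrals and volumes $|S|$ refer to normalized Lebesgue measure, and sets are identified up to null sets. We write
$$\operatorname{Per}(S)=\sup\Big\{\int_S\operatorname{div}V: V\in C^1,\ |V|\le1\Big\},\qquad d_0(f,g)=\int\min\{1,|f-g|\},$$
so that $d_0$ metrizes convergence in measure. Let $(e_k)_{k\in\mathbb Z^d}$ be the real orthonormal Fourier basis. Let $\mathcal T_M$ be the span of the $e_k$ with $|k|\le M$, and $\Pi_M$ the orthogonal projection onto it. The letters $c,C$ denote positive constants that do not depend on $n$ or $M$.

### 2.1. The posterior distribution and MAP estimators

We take $\mathcal G$ to be bounded, linear and injective. It then carries a Gaussian prior, its posterior and its MAP estimators to the corresponding objects for $f=\mathcal G(u)$. We therefore work with $f$ and write $f^\dagger=\mathcal G(u^\dagger)$. Inconsistency for $f$ implies inconsistency for $u$ in $X$.

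**Assumptions 2.1.**

(i) $f^\dagger$ is Lipschitz and $\log|f^\dagger|\in L^1$. The additive noise level satisfies $0\le\gamma_n\to0$.

(ii) The prior $\mu_0$ on $f$ is the law of $\sum_ks_k\xi_ke_k$, with $\xi_k$ independent $N(0,1)$ and $s_k>0$. One of the following holds:

- **(S)** $\log(1/s_k)/|k|^\theta\to\tau$ as $|k|\to\infty$, for some $\tau>0$ and $\theta>1/2$;
- **(M)** $s_k\asymp(1+|k|)^{-\alpha}$ for some $\alpha>4d$.

These assumptions are in force throughout. The periodic squared exponential prior satisfies (S) with $\theta=2$, and Matérn priors of order $\alpha>4d$ satisfy (M). Both classes are preserved by the forward maps $(1-\Delta)^{-r}$, $r\ge0$. The prior has full support in $C(\mathbb T^d)$. Its Cameron–Martin space $E$ has norm $\|\sum s_k\xi_ke_k\|_E^2=\sum\xi_k^2$.

Define
$$v_\gamma(t)=\gamma^2+\sigma^2t^2,\qquad \ell_\gamma(t;y)=\frac{(y-t)^2}{2v_\gamma(t)}+\frac12\log v_\gamma(t),\qquad \Phi_n(f)=\sum_{j=1}^n\ell_{\gamma_n}(f(x_j);y_j),$$
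with $\ell_0(0;y)=\infty$. The posterior is $\mu_n(\mathrm df)=Z_n^{-1}e^{-\Phi_n(f)}\mu_0(\mathrm df)$. By a MAP estimator we mean a minimizer of $I_n=\Phi_n+\frac12\|\cdot\|_E^2$. For $\gamma_n>0$ this agrees with the small ball definition [7, section 3.2].

For $y\ne0$, $0\le\gamma\le\delta$ and $0<\delta\le1$ we have, for all $t$,
$$\ell_\gamma(t;y)\ge\log|y|-C,\qquad \ell_\gamma(t;y)\ge\ell_\delta(t;y)-\tfrac12\log(1+C\delta^2/y^2), \tag{2.1}$$
$$|\partial_t\ell_\delta(t;y)|\le C\delta^{-3}(1+y^2). \tag{2.2}$$
These are verified in the appendix. In particular $e^{-\Phi_n}$ is almost surely bounded, continuous and not identically zero, so $\mu_n$ is well defined. MAP estimators exist because $E$ embeds compactly in $C(\mathbb T^d)$.

We say that *the solution concentrates on* sets $A_n$ if $\mu_n(A_n)\to1$ in probability and, with probability tending to one, every MAP estimator lies in $A_n$.

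### 2.2. The zero set of the truth

Write $\chi_P=\mathbf 1_{\{P>0\}}$. A *rational direction* is a vector $\nu=p/|p|$ with $0\ne p\in\mathbb Z^d$. For $P\in\mathcal T_M$, the function $t\mapsto P(x+t\nu)$ has period $2\pi|p|$ and frequencies in $[-M,M]$. It either vanishes identically or has at most $2M|p|$ zeros per period. Consequently
$$|\{x:\chi_P(x)\ne\chi_P(x+h\nu)\}|\le Mh. \tag{2.3}$$

Our hypothesis says that no polynomial of degree $M$ has an interface that follows a substantial part of $\{f^\dagger=0\}$ to very high accuracy.

**Definition 2.2.** Let $h_M>0$ with $Mh_M\to0$, and set
$$B_\nu(P,h)=\{x: f^\dagger(x)^2\le h,\ \chi_P(x)\ne\chi_P(x+h\nu)\}.$$
We call $f^\dagger$ *unresolved at scale $h_M$* if, for every rational direction $\nu$,
$$\sup_{P\in\mathcal T_M}|B_\nu(P,h_M)|=o(h_M)\qquad\text{as the integer }M\to\infty.$$

**Proposition 2.3.** *Let $g$ be Lipschitz and let $f^\dagger=g+\sum_ka_k\xi_ke_k$, with $\xi_k$ independent $N(0,1)$, $a_k>0$ and $\sum|k|a_k<\infty$. Then almost surely $f^\dagger$ is Lipschitz, $\log|f^\dagger|\in L^1$, and the following hold.*

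*(i) If $a_k\ge c\exp(-\log^2(2+|k|))$, then $f^\dagger$ is unresolved at scale $\exp(-M^{1/3})$.*

*(ii) If $a_k\ge c(1+|k|)^{-\alpha^\dagger}$, then $f^\dagger$ is also unresolved at scale $M^{-K}$, where $K=7+6\alpha^\dagger(d+2)$.*

The proof is in the appendix. In (i) the perturbation of $g$ can be $C^\infty$ and arbitrarily small. In the rest of the article $f^\dagger$ is a fixed function.

## 3. The limiting functional

This section is deterministic. We study the expected misfit
$$W_\delta(f)=\int w_\delta(f,f^\dagger),\qquad w_\delta(t,b)=\frac{(b-t)^2+\sigma^2b^2}{2v_\delta(t)}+\frac12\log v_\delta(t),$$
restricted to $\mathcal T_M$, as $\delta\to0$ and $M\to\infty$. Note that $w_\delta(t,b)=\mathbb E\,\ell_\delta(t;\eta^mb)$.

### 3.1. The cost of a wrong sign

For $b,t\neq0$ we have $w_0(t,b)=\frac12+\log(\sigma|b|)+k(b/t)$, where
$$k(r)=\frac{(r-1)^2+\sigma^2r^2}{2\sigma^2}-\log|r|-\frac12 .$$
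The function $k$ is strictly convex on each half-line, and its critical points solve $(1+\sigma^2)r^2-r-\sigma^2=0$. Its minima on the two half-lines are therefore $k(1)=0$ and $k(-1/q)=\lambda$, where
$$q=1+\sigma^{-2},\qquad \lambda=\frac1{2\sigma^2}+\frac1{2(1+\sigma^2)}+\log q .$$

Let $S^\dagger=\{f^\dagger>0\}$ and $H=\frac12+\int\log(\sigma|f^\dagger|)$. The best function that is positive exactly on a set $S$ is
$$f_S=\begin{cases}f^\dagger&\text{off }S\triangle S^\dagger,\\-qf^\dagger&\text{on }S\triangle S^\dagger,\end{cases}\qquad\text{and}\qquad W_0(f_S)=H+\lambda|S\triangle S^\dagger|.$$
For $\kappa\in[0,\infty]$, with the convention $0\cdot\infty=0$, define
$$\mathcal J_\kappa(S)=\kappa\operatorname{Per}(S)+\lambda|S\triangle S^\dagger|,$$
$$m_\kappa=H+\min\mathcal J_\kappa,\qquad\mathcal M_\kappa=\{f_S:S\text{ minimizes }\mathcal J_\kappa\}.$$
By compactness and lower semicontinuity in $BV$ [1], $\mathcal M_\kappa$ is nonempty and $d_0$-compact. Clearly $\mathcal M_0=\{f^\dagger\}$.

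Let $C_*$ be a constant in the isoperimetric inequality $\min\{|S|,1-|S|\}\le C_*\operatorname{Per}(S)$. Comparing $S$ with the nearer of $\emptyset$ and $\mathbb T^d$ shows that
$$\mathcal M_\kappa=\mathcal M_\infty\subseteq\{f_\emptyset,f_{\mathbb T^d}\}\quad\text{and}\quad m_\kappa=m_\infty\qquad\text{for }\kappa>\lambda C_*. \tag{3.1}$$

We also need the bound
$$w_\delta(t,b)\ge\frac{\sigma^2b^2}{4v_\delta(t)}+\log^+|t|+\log|b|-C,\qquad 0<|b|\le\|f^\dagger\|_\infty. \tag{3.2}$$
For $|t|\le1$ it follows by minimizing $\sigma^2b^2/(4v)+\frac12\log v$ over $v$. For $|t|>1$ it follows from $v_\delta(t)\ge\sigma^2t^2$.

### 3.2. The cost of a sign change

We first show that almost all sign changes must be steep.

**Lemma 3.1.** *Let $f^\dagger$ be unresolved at scale $h_M$. Let $M=M_n\to\infty$, $h=h_{M_n}$ and $\delta=\delta_n>0$ satisfy $M\delta^2/h^2\to0$. Suppose that $P_n\in\mathcal T_M$ and*
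$$\sup_n\int\frac{(f^\dagger)^2}{\delta^2+P_n^2}<\infty. \tag{3.3}$$
*Fix a rational direction $\nu$. For each $r\in[0,1]$ there is a set of measure $o(1)$, uniformly in $r$, outside which the following holds. If $\chi_{P_n}(x)\ne\chi_{P_n}(x+r\nu)$, then there are $0\le t_0<t_1\le r+h$ such that $F(t)=P_n(x+t\nu)$ satisfies*
$$F(t_0)=0,\qquad\frac{|F(t_1)|}{t_1-t_0}\ge\frac h{8M\delta}.$$

*Proof.* Let $r'=h\lfloor r/h\rfloor$. Discard the points $x$ for which one of the following holds:

(a) $\chi_{P_n}(x+r'\nu)\ne\chi_{P_n}(x+r\nu)$;

(b) $x+ih\nu\in B_\nu(P_n,h)$ for some integer $0\le i<1/h$;

(c) $\int_0^2f^\dagger(x+t\nu)^2/(\delta^2+F(t)^2)\,\mathrm dt>M$.

These sets have measure $o(1)$ by (2.3), Definition 2.2 and (3.3) respectively.

Let $x$ be a remaining point with $\chi_{P_n}(x)\ne\chi_{P_n}(x+r\nu)$. Then $\mathbf 1_{\{F>0\}}$ differs at the endpoints of some interval $[ih,(i+1)h]\subseteq[0,r]$, and this interval contains a zero $t_0$ of $F$. Since (b) fails, $f^\dagger(x+ih\nu)^2>h$. As $f^\dagger$ is Lipschitz, $f^\dagger(x+t\nu)^2\ge h/2$ on $[t_0,t_0+h]$ for large $n$.

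Put $l=8M\delta^2/h$, which is eventually less than $h$. If $|F|\le\delta$ throughout $[t_0,t_0+l]$, then the integral in (c) is at least $lh/(4\delta^2)=2M$, a contradiction. So $|F(t_1)|>\delta$ for some $t_1\in(t_0,t_0+l]$. ∎

The next lemma bounds the price of a steep zero. It comes from averaging the classical majorant for functions of exponential type on a slit plane (see [10]), and we claim no novelty for it.

**Lemma 3.2.** *Let $F$ be entire with $\sup_z|F(z)|e^{-M|\operatorname{Im}z|}<\infty$. Let $t_0\ne t_1$ be real, with $F(t_0)=0$. Then for $0<a\le1$,*
$$\log\frac{|F(t_1)|}{|t_1-t_0|}\le\frac{Ma}2+\log\frac1a+1+\frac1{\pi a}\int_{\mathbb R}\log^+|F(t)|\,\min\Big\{1,\frac{a^2}{(t-t_1)^2}\Big\}\,\mathrm dt.$$

*Proof.* The entire function $\tilde F(z)=F(t_1+z)/(t_1+z-t_0)$ satisfies the same growth condition. For $b>0$ the function
$$G(z)=\tilde F\big(\sqrt{z^2+b^2}\big)\,\tilde F\big(-\sqrt{z^2+b^2}\big)$$
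is entire. One of the square roots of $z^2\pm b^2$ lies within $b$ of $z$, so
$$\big|\operatorname{Im}\sqrt{z^2\pm b^2}\big|\le|\operatorname{Im}z|+b. \tag{3.4}$$
Hence $e^{2iMz}G(z)$ is bounded in the upper half-plane, and the logarithm of its modulus is at most the Poisson integral of its boundary values. At $z=ib$ this gives
$$2\log|\tilde F(0)|\le2Mb+\frac b\pi\int_{\mathbb R}\frac{\log^+|G(s)|}{s^2+b^2}\,\mathrm ds.$$
Substituting $t=\pm\sqrt{s^2+b^2}$, we obtain
$$\log|\tilde F(0)|\le Mb+\int_{|t|>b}\log^+|\tilde F(t)|\,\frac{b\,\mathrm dt}{\pi|t|\sqrt{t^2-b^2}}.$$
The kernel here is a probability density. Averaging over $b\in(0,a)$ yields $\log|\tilde F(0)|\le Ma/2+\int\omega\log^+|\tilde F|$, with the probability density
$$\omega(t)=\frac{1-\sqrt{(1-a^2/t^2)_+}}{\pi a}\le\frac{\min\{1,a^2/t^2\}}{\pi a}.$$
Finally,
$$\log^+|\tilde F(t)|\le\log^+|F(t_1+t)|+\log\frac1a+\log^+\frac a{|t_1+t-t_0|},$$
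and the last term contributes at most $2/\pi$ to the integral. ∎

**Proposition 3.3.** *Let $f^\dagger$ be unresolved at scale $\exp(-M^{1/3})$. Let $\delta_n\to0$ and let $M_n$ be integers with*
$$\frac\pi2\,\frac{\log^2(1/\delta_n)}{M_n}\to\kappa\in(0,\infty). \tag{3.5}$$
*Suppose that $P_n\in\mathcal T_{M_n}$ satisfy (3.3) and $\sup_n\int\log^+|P_n|<\infty$. Then along a subsequence $\chi_{P_n}\to\mathbf 1_S$ in $L^1$ for some set $S$, and along this subsequence*
$$\liminf_n\int\log^+|P_n|\ge\kappa\operatorname{Per}(S).$$

*Proof.* Put $\Lambda=\log(1/\delta_n)$ and $a=\Lambda/M_n\to0$. The quantities $\log(1/h)$, $\log M_n$ and $\log(1/a)$ are all $o(\Lambda)$, so Lemma 3.1 applies.

Fix $\nu$ and $r\in[0,1]$, and let $K_n(t)=\min\{1,a^2/\operatorname{dist}(t,[0,r+h])^2\}$. At a nonexceptional $x$ with $\chi_{P_n}(x)\ne\chi_{P_n}(x+r\nu)$, Lemmas 3.1 and 3.2 give
$$\int\log^+|P_n(x+t\nu)|\,K_n(t)\,\mathrm dt\ge\pi a\Big(\frac\Lambda2-o(\Lambda)\Big)=\kappa-o(1).$$
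Also $\|K_n-\mathbf 1_{[0,r]}\|_{L^1(\mathbb R)}=h+4a\to0$. Multiplying by a continuous $\varphi\geq0$ and integrating in $x$, we find that, uniformly in $r$,
$$\kappa\int\varphi(x)\,|\chi_{P_n}(x+r\nu)-\chi_{P_n}(x)|\,\mathrm dx\le\int_0^r\!\!\int\varphi(x-t\nu)\log^+|P_n(x)|\,\mathrm dx\,\mathrm dt+o(1). \tag{3.6}$$

Take $\varphi=1$ and the coordinate directions. The Kolmogorov–Riesz criterion then shows that $(\chi_{P_n})$ is precompact in $L^1$. Pass to a subsequence along which $\chi_{P_n}\to\mathbf 1_S$ and $\log^+|P_n|\,\mathrm dx$ converges weakly to a measure $\mathfrak m$.

For $\psi\in C^1$, put $\varphi=|\psi|$ in (3.6), let $n\to\infty$, divide by $r$ and let $r\to0$. This gives
$$\kappa\Big|\int_S\partial_\nu\psi\Big|\le\int|\psi|\,\mathrm d\mathfrak m .$$
Hence $D\mathbf 1_S=V\mathfrak m$ for a vector field $V$ satisfying $\kappa|V\cdot\nu|\le1$ $\mathfrak m$-a.e. for each rational $\nu$. These directions are countable and dense, so $\kappa|V|\le1$. Thus $\kappa\operatorname{Per}(S)\le\mathfrak m(\mathbb T^d)$. ∎

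### 3.3. Convergence of the expected misfit

**Proposition 3.4 (Lower bound).** *Let $0<\delta_n\to0$ and $P_n\in\mathcal T_{M_n}$. Either set $\kappa=0$, with no further assumption, or assume (3.5) and that $f^\dagger$ is unresolved at scale $\exp(-M^{1/3})$. Then $\liminf W_{\delta_n}(P_n)\ge m_\kappa$. If $W_{\delta_n}(P_n)\to m_\kappa$, then $d_0(P_n,\mathcal M_\kappa)\to0$.*

*Proof.* It suffices to prove each claim along a further subsequence of any subsequence on which $W_{\delta_n}(P_n)$ is bounded above. Let $R=\max\{1,e^{\lambda+1}\|f^\dagger\|_\infty\}$ and $S_n=\{P_n>0\}$. Define
$$g_n=w_{\delta_n}(P_n,f^\dagger)-\tfrac12-\log(\sigma|f^\dagger|)-\lambda\mathbf 1_{S_n\triangle S^\dagger}-\log^+|P_n/R|,$$
so that
$$W_{\delta_n}(P_n)=H+\int g_n+\lambda|S_n\triangle S^\dagger|+\int\log^+|P_n/R|. \tag{3.7}$$
By (3.2), $g_n\ge-C$. Fix $x$ with $b=f^\dagger(x)\ne0$, and consider any subsequence.

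- Whenever $|P_n(x)|\ge R$, the bound $w_\delta(t,b)\geq\log(\sigma|t|)$ gives $g_n(x)\ge\frac12$.
- If $P_n(x)\to0$, then $g_n(x)\to\infty$ by (3.2).
- If $P_n(x)\to t$ with $0<|t|\le R$, then $g_n(x)\to k(b/t)-\lambda\mathbf 1_{\{bt<0\}}\geq0$. Equality holds only for $t\in\{b,-qb\}$.

It follows that $\int(g_n)_-\to0$. It also follows that $g_n(x)\to0$ implies $P_n(x)-f_{S_n}(x)\to0$.

Suppose $\kappa>0$. By (3.2), Proposition 3.3 applies to $P_n/R$. So along a subsequence $S_n\to S$, and the sum of the last two terms of (3.7) has lower limit at least $\mathcal J_\kappa(S)$. If $\kappa=0$ we use only that these terms are nonnegative. This proves the first claim.

If $W_{\delta_n}(P_n)\to m_\kappa$, then (3.7) forces $g_n\to0$ in $L^1$, and forces $S_n$ to converge to a minimizer $S$ of $\mathcal J_\kappa$. Along a further subsequence $g_n\to0$ a.e., and so $P_n\to f_S$ in measure. ∎

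**Proposition 3.5 (Upper bound).** *Let $N_n\to\infty$, $0<\delta_n\to0$ and $\frac\pi2\log^2(1/\delta_n)/N_n\to\kappa\in[0,\infty)$. For every $\varepsilon>0$ there are $\rho>0$ and $Q_n\in\mathcal T_{(1-\rho)N_n}$ such that*
$$\limsup_n W_{\delta_n}(Q_n)\le m_\kappa+\varepsilon,\qquad\|Q_n\|_\infty\le e^{C\sqrt{N_n}},$$
*and $|Q_n|$ converges a.e. to a positive function. If $\emptyset$ or $\mathbb T^d$ minimizes $\mathcal J_\kappa$, then $Q_n$ can be taken to be a fixed polynomial without zeros.*

*Proof.* **Step 1: the amplitude.** Given a measurable $S$ and $\rho>0$, there is a strictly positive trigonometric polynomial $\beta$ with
$$W_0\big((2\cdot\mathbf 1_S-1)\beta\big)\le H+\lambda|S\triangle S^\dagger|+\rho. \tag{3.8}$$
To see this, first use $|f_S|+s$ in place of $\beta$. The integrand is bounded above uniformly in $s\in(0,1]$, so the reverse Fatou lemma applies as $s\to0$. Then fix a small $s$ and take a Fejér mean of $|f_S|+s$ of high order. The choice $Q_n=\pm\beta$ proves the last assertion of the proposition.

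**Step 2: the interface.** A set of finite perimeter is an $L^1$ limit of smooth sets with converging perimeters [1], and any measurable set is an $L^1$ limit of smooth sets. So we may choose a smooth $S$ with $\mathcal J_\kappa(S)\le\min\mathcal J_\kappa+\varepsilon/2$. By Step 1 we may assume $\partial S\neq\emptyset$.

Smoothly truncate the signed distance to $\partial S$, multiply it by $1-\rho/2$, and approximate the result in $C^1$. This gives a trigonometric polynomial $\phi$ with
$$|\nabla\phi|\le1,\qquad|\nabla\phi|\ge1-\rho\ \text{ on }\{\phi=0\},$$
$$|\{\phi>0\}\triangle S|\le\rho,\qquad\operatorname{Per}\{\phi>0\}\le\operatorname{Per}(S)+\rho.$$
By the coarea formula, the distribution of $\phi$ has a continuous density near $0$. Its value at $0$ is at most $(\operatorname{Per}(S)+\rho)/(1-\rho)$. Choose $\beta$ as in (3.8) for the set $\{\phi>0\}$.

**Step 3: the profile.** Put $L=(1-3\rho)N_n$, and define $a$ by $La=\sqrt{(2\kappa/\pi+\rho)N_n}$. Then $a\to0$ and $Le^{-La}/\delta_n\to0$. With $\operatorname{sinc}z=(\sin z)/z$, set
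$$F(t)=\frac2\pi\int_0^{Lt/2}\operatorname{sinc}^2s\,\mathrm ds+t\operatorname{sinc}^2\Big(\frac L2\sqrt{t^2-a^2}\Big),\qquad G_n=\beta\,F(\phi).$$
The second term is built from the Fourier transform of the Kaiser–Bessel window.

The function $F$ is odd and entire. Both of its terms are nonnegative for $t\ge0$, and $F(t)\to\operatorname{sgn}t$ as $n\to\infty$. For $|t|\le\|\phi\|_\infty$ and large $n$,
$$|F(t)|\le Ce^{L\sqrt{(a^2-t^2)_+}},\qquad|F(t)|\ge\begin{cases}c,&|t|\ge1/L,\\ c\,|t|\,e^{La}/L,&|t|\le1/L.\end{cases}$$
The first lower bound comes from the first term of $F$. The second comes from the second term, which for $|t|\le1/L$ equals $t(\sinh z/z)^2$ with $La-1\le2z\le La$, while $(La)^2\le CL$.

On $\{|\phi|>a\}$ we have $c\le|G_n|\le C$. By bounded convergence, the contribution of this set to $W_{\delta_n}(G_n)$ tends to $W_0(\beta\operatorname{sgn}\phi)$. On $\{|\phi|\le a\}$ we have
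$$w_{\delta_n}(G_n,f^\dagger)\le C+\frac C{\delta_n^2+F(\phi)^2}+L\sqrt{a^2-\phi^2}.$$
Moreover
$$\int_{-a}^a\frac{\mathrm dt}{\delta_n^2+F(t)^2}\le Ca+\frac{CLe^{-La}}{\delta_n}\to0,\qquad\int_{-a}^aL\sqrt{a^2-t^2}\,\mathrm dt=\frac{\kappa+\pi\rho/2}{1-3\rho}.$$
Therefore
$$\limsup_nW_{\delta_n}(G_n)\le H+\lambda(|S\triangle S^\dagger|+\rho)+\rho+\frac{\kappa+\pi\rho/2}{1-3\rho}\cdot\frac{\operatorname{Per}(S)+\rho}{1-\rho}.$$
This is at most $m_\kappa+\varepsilon$ for small $\rho$.

**Step 4: truncation.** By (3.4) and $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, we have $|F(z)|\le L|z|e^{La+L|\operatorname{Im}z|}$. Since $|\nabla\phi|\le1$, there is a small $r_0>0$ such that $|\operatorname{Im}\phi(x-iy)|\le(1+\rho)r_0$ whenever $|y|=r_0$. Shifting the contour by $y=r_0k/|k|$ bounds the Fourier coefficients:
$$|\widehat G_n(k)|\le CLe^{La}\exp\big(r_0[(1-2\rho)N_n-|k|]\big).$$
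So $Q_n=\Pi_{(1-\rho)N_n}G_n$ satisfies $\|Q_n-G_n\|_\infty\le e^{-cN_n}=o(\delta_n^3)$. By (2.2), $W_{\delta_n}(Q_n)-W_{\delta_n}(G_n)\to0$. The other properties are inherited from $G_n$. ∎

## 4. Consistency and inconsistency in the large data limit

We first reduce the statistical problem to that of section 3, and then treat the two classes of priors in turn.

### 4.1. Reduction to the expected misfit

Define the sieve
$$\mathcal S_n=\Big\{\sum_ks_k\xi_ke_k:\ |\xi_k|\le(1+|k|)\sqrt n\log n\ \text{ for all }k\Big\}.$$
A union bound gives $\mu_0(\mathcal S_n^c)\le Ce^{-n(\log n)^2/2}$. For large $n$ we have $\|\Pi_Mf\|_\infty\le n$ for all $f\in\mathcal S_n$ and all $M$. We call $(\delta_n,M_n)$ *admissible* if $\delta_n\to0$ and, for large $n$,
$$\delta_n\ge\max\{\gamma_n,n^{-1/10}\},\qquad\dim\mathcal T_{M_n}\le n^{1/10},\qquad\sup_{f\in\mathcal S_n}\|f-\Pi_{M_n}f\|_\infty\le\delta_n^4.$$

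**Lemma 4.1.** *Let $(\delta_n,M_n)$ be admissible. Uniformly over $P\in\mathcal T_{M_n}$ with $\|P\|_\infty\le n$ and over $f$ with $\|f-P\|_\infty\le\delta_n^4$,*
$$\frac1n\sum_{j=1}^n\ell_{\delta_n}(f(x_j);y_j)=W_{\delta_n}(P)+\int\frac{\gamma_n^2}{2v_{\delta_n}(P)}+o_{\mathbb P}(1). \tag{4.1}$$
*Moreover, uniformly over $f\in\mathcal S_n$,*
$$\Phi_n(f)/n\ge W_{\delta_n}(\Pi_{M_n}f)-o_{\mathbb P}(1). \tag{4.2}$$

*Proof.* By (2.2) it suffices to prove (4.1) for $f=P$ in a $1/n$-net of the ball of radius $n$ in $(\mathcal T_{M_n},\|\cdot\|_\infty)$. There is such a net with at most $\exp(Cn^{1/10}\log n)$ elements.

For fixed $P$ the summands are i.i.d., and their mean is given by the first two terms on the right of (4.1). They are bounded in absolute value by $y_j^2/\delta_n^2+C\log n$, so their subexponential norm is at most $Cn^{1/5}$. By Bernstein's inequality [19], their average deviates from its mean by more than $n^{-1/10}$ with probability at most $2\exp(-cn^{2/5})$. A union bound proves (4.1).

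Given $x_j$, the variable $|y_j|$ is stochastically larger than $\sigma|f^\dagger(x_j)\xi|$ with $\xi\sim N(0,1)$. Since $\log|f^\dagger|\in L^1$, dominated convergence gives
$$\mathbb E\log(1+C\delta_n^2/y_j^2)\to0,\qquad\text{and also}\qquad\mathbb E\log^+(1/|y_j|)\le C. \tag{4.3}$$
Now (4.2) follows from (2.1) and (4.1). ∎

**Lemma 4.2.** *Let $(\delta_n,M_n)$ be admissible and $m\in\mathbb R$. Suppose that for each $\varepsilon>0$ there are $Q_n\in E$, possibly random, with*
$$\|Q_n\|_E^2=o_{\mathbb P}(n),\qquad\sup_{\|f-Q_n\|_\infty\le1/n}\Phi_n(f)/n\le m+\varepsilon+o_{\mathbb P}(1). \tag{4.4}$$
*Then for each $\varepsilon>0$ the solution concentrates on $A_n=\{f\in\mathcal S_n:W_{\delta_n}(\Pi_{M_n}f)\le m+2\varepsilon\}$.*

*Proof.* If $c$ is small and $|\xi_k|\le c/(n\sqrt{s_k})$ for all $k$, then $\|\sum s_k\xi_ke_k\|_\infty\le1/n$. We have $-\log\mathbb P(|\xi|\le z)\le Cz^{-1/2}$ for all $z>0$, and $\sum s_k^{1/4}<\infty$. Hence $\mu_0(\|f\|_\infty\le1/n)\ge e^{-C\sqrt n}$.

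For symmetric sets $B$, the Cameron–Martin formula gives $\mu_0(Q+B)\ge e^{-\|Q\|_E^2/2}\mu_0(B)$. Thus both $-\log Z_n$ and $\min I_n$ are at most $n(m+\varepsilon+o_{\mathbb P}(1))$.

By (2.1) and (4.3), $\inf\Phi_n\ge-n\log n$ with probability tending to one. It follows that $\mu_n(\mathcal S_n^c)\to0$ in probability. It also follows that, with probability tending to one, every MAP estimator has $\|f\|_E\le\sqrt n\log n$ and so lies in $\mathcal S_n$.

On $\mathcal S_n\setminus A_n$, (4.2) gives $\Phi_n\ge n(m+2\varepsilon-o_{\mathbb P}(1))$. This set therefore has vanishing posterior mass and, with probability tending to one, contains no MAP estimator. ∎

### 4.2. Smooth priors

Under (S), the prior standard deviations reach the size $n^{-1/2+o(1)}$ at the frequency
$$N_n=\Big(\frac{\log n}{2\tau}\Big)^{1/\theta}.$$
The following is our main result.

**Theorem 4.3 (Large data limit).** *Let the prior satisfy (S), and let $f^\dagger$ be unresolved at scale $\exp(-M^{1/3})$. Suppose that*
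$$\frac\pi2\,\frac{\log^2(1/\gamma_n)}{N_n}\to\kappa\in[0,\infty],$$
*where $\gamma_n=0$ corresponds to $\kappa=\infty$. Then for every $\varepsilon>0$ the solution concentrates on $\{f:d_0(f,\mathcal M_\kappa)<\varepsilon\}$.*

*Proof.* If $\kappa<\infty$, put $\kappa'=\kappa$ and $\delta_n=\gamma_n$. If $\kappa=\infty$, fix a finite $\kappa'>\lambda C_*$ and put $\delta_n=\exp(-\sqrt{2\kappa'N_n/\pi})$. In both cases $\delta_n\ge\gamma_n$ eventually, and $\mathcal M_{\kappa'}=\mathcal M_\kappa$ by (3.1). Since $\theta>1/2$ we have $\sqrt{N_n}=o(\log n)$, so $\delta_n=n^{-o(1)}$.

For fixed $\rho>0$, $M\ge(1+\rho)N_n$ and $f\in\mathcal S_n$,
$$\|f-\Pi_Mf\|_\infty\le\sqrt{2n}\,\log n\sum_{|k|>M}(1+|k|)s_k\le n^{\frac12-\frac12(1+\rho)^\theta+o(1)}.$$
This is eventually less than $\delta_n^4$. Letting $\rho$ tend to zero slowly, we obtain integers $M_n\ge N_n$ with $M_n/N_n\to1$ such that $(\delta_n,M_n)$ is admissible.

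We verify (4.4) with $m=m_{\kappa'}$, taking $Q_n$ from Proposition 3.5. First,
$$\|Q_n\|_E^2\le\|Q_n\|_\infty^2\max_{|k|\le(1-\rho)N_n}s_k^{-2}\le n^{(1-\rho)^\theta+o(1)}=o(n).$$
The integral in (4.1) with $P=Q_n$ tends to zero by bounded convergence. For $\kappa<\infty$ this proves (4.4). For $\kappa=\infty$ we take $Q_n$ to be a fixed polynomial without zeros. Then $|\ell_{\gamma_n}-\ell_{\delta_n}|\le C\delta_n^2(1+y^2)$ on the range of any $f$ with $\|f-Q_n\|_\infty\le1/n$, and (4.4) again follows from (4.1).

Apply Proposition 3.4 along subsequences. It provides $\varepsilon'>0$ such that, for large $n$, every $P\in\mathcal T_{M_n}$ with $W_{\delta_n}(P)\le m_{\kappa'}+2\varepsilon'$ satisfies $d_0(P,\mathcal M_\kappa)<\varepsilon/2$. Lemma 4.2 completes the proof. ∎

**Corollary 4.4.** *In the setting of Theorem 4.3 the following hold, with convergence measured in $d_0$.*

*(i) If $\kappa=0$, then the posterior and the MAP estimators are consistent.*

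*(ii) Let $\kappa>\lambda C_*$, as is the case for purely multiplicative noise. If $|S^\dagger|>\frac12$, then the posterior and the MAP estimators converge to*
$$\max\{f^\dagger,0\}+(1+\sigma^{-2})\max\{-f^\dagger,0\}.$$
*The symmetric statement holds if $|S^\dagger|<\frac12$.*

*(iii) Let $S^\dagger$ be a $C^2$ set with $0<|S^\dagger|<1$, and define*
$$\kappa_c=\lambda\,\inf\Big\{\frac{|S\triangle S^\dagger|}{\operatorname{Per}(S^\dagger)-\operatorname{Per}(S)}:\ \operatorname{Per}(S)<\operatorname{Per}(S^\dagger)\Big\}.$$
*Then $0<\kappa_c<\infty$. The posterior and the MAP estimators are consistent if $\kappa<\kappa_c$ and inconsistent if $\kappa>\kappa_c$.*

*Proof.* Part (i) is immediate, and (ii) follows from (3.1).

For (iii), the choice $S=\emptyset$ shows that $\kappa_c<\infty$. Positivity follows from the calibration argument of [4]. Extend the outer normal of $S^\dagger$ to a $C^1$ field $V$ with $|V|\le1$. Then
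$$\operatorname{Per}(S^\dagger)-\operatorname{Per}(S)\le\int(\mathbf 1_{S^\dagger}-\mathbf 1_S)\operatorname{div}V\le\|\operatorname{div}V\|_\infty|S\triangle S^\dagger|.$$
For $\kappa<\kappa_c$, the set $S^\dagger$ is the only minimizer of $\mathcal J_\kappa$. For $\kappa>\kappa_c$ it is not a minimizer, so $f^\dagger$ has positive distance from the compact set $\mathcal M_\kappa$. ∎

**Example 4.5 (Squared exponential prior).** For the periodized covariance $\exp(-|x-x'|^2/(2l^2))$ we have $s_k\propto e^{-l^2|k|^2/4}$, so $N_n=\sqrt{2\log n}/l$. The critical additive noise level is given by
$$\log\frac1{\gamma_n}\sim\Big(\frac{2\kappa_c}{\pi l}\Big)^{1/2}(2\log n)^{1/4}.$$
Thus $\gamma_n=1/\log n$ gives consistency. The choice $\gamma_n=n^{-a}$ removes all sign changes from the limit, however small $a>0$ is.

**Remark 4.6.** (a) Suppose the likelihood uses $\gamma_n$ but the data have a smaller additive noise level $\gamma_n'\in[0,\gamma_n]$. The only change in the proof is that $\gamma_n'$ replaces $\gamma_n$ in (4.1), so Theorem 4.3 still holds. For purely multiplicative data with sign changes, the exact likelihood is therefore inconsistent, while the misspecified mixed likelihood with $\kappa=0$ is consistent. This quantifies the regularization proposed in [7].

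(b) Some hypothesis on $f^\dagger$ is necessary. If $f^\dagger\in E$, then $I_n(f^\dagger)/n\to H$ in probability. The proof of Lemma 4.2 with $\delta_n=\max\{\gamma_n,1/\log n\}$, together with the case $\kappa=0$ of Proposition 3.4, then shows that MAP estimators are consistent for every $\gamma_n\to0$.

### 4.3. Matérn priors

A prior of finite smoothness admits enough frequencies to make the layer around a steep zero negligible in measure. The layer must nevertheless form, and it now dominates the $L^1$ norm.

**Theorem 4.7.** *Let $\gamma_n=0$. Suppose that $f^\dagger$ changes sign and is unresolved at scale $M^{-K}$ for some $K>1$. Let the prior satisfy (M) with $\alpha\ge21(K+d+3)$. Then for every $\varepsilon>0$ the solution concentrates on*
$$\{f:\ d_0(f,f^\dagger)<\varepsilon,\ \ \|f\|_{L^1}\ge n^{1/20}\}.$$

*Proof.* Put $\delta_n=n^{-1/10}$ and $M_n=\lceil n^{1/(\alpha-d-1)}\rceil$. On $\mathcal S_n$ we have $\|f-\Pi_{M_n}f\|_\infty\le Cn^{-1/2}\log n$. The pair is therefore admissible, and $M_n^{K+3}=o(n^{1/20})$.

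**Step 1: (4.4) holds with $m=H$.** We construct a function whose zero set avoids the observation points. As in Proposition 3.5, choose trigonometric polynomials $\beta>0$ and $\phi$ such that $0$ is a regular value of $\phi$ and $W_0(\beta\operatorname{sgn}\phi)\le H+\varepsilon$. Set
$$p=\lceil\alpha\rceil,\quad\omega=\frac1{3p+1},\quad b=n^{\omega-1},\quad r=n^{-3\omega},\quad A=n^{1/2-\omega/4},\quad a=(\log n)^{-2}.$$
The expected number of pairs of observation points that lie in $\{|\phi|\le4b\}$ and are within $2r$ of each other is at most $Cn^2b^2r^{d-1}\le Cn^{-\omega}$. We work on the event that there is no such pair.

Let $0\le\zeta\le1$ be smooth and supported in the unit ball, with $\zeta(0)=1$. Put
$$\phi_n(x)=\phi(x)+2b\sum_{j:\,|\phi(x_j)|\le b}\zeta\Big(\frac{x-x_j}r\Big).$$
The supports are disjoint and $br^{-p}=1$, so $\|\phi_n\|_{C^p}\le C$. By considering the cases $|\phi(x_j)|\le b$, $b<|\phi(x_j)|\le4b$ and $|\phi(x_j)|>4b$, we see that
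$$|\phi_n(x_j)|\ge\tfrac12\max\{b,|\phi(x_j)|\}\qquad\text{for all }j.$$

Let $F_1$ be smooth, odd, nondecreasing and equal to $1$ on $[1,\infty)$. Let $F_2\geq0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
$$F(t)=F_1(t/a)+AtF_2(t/a),\qquad Q_n=\beta F(\phi_n).$$
Then $|F(t)|\ge\min\{1,A|t|\}$, and $\|Q_n\|_E\le C\|Q_n\|_{C^p}\le CAa^{-p}=o(\sqrt n)$.

Suppose $\|f-Q_n\|_\infty\le1/n$. On $\{|\phi|>3a\}$ we have $Q_n=\beta\operatorname{sgn}\phi$. By the law of large numbers, the observations in this set contribute $W_0(\beta\operatorname{sgn}\phi)+o_{\mathbb P}(1)$ to $\Phi_n(f)/n$, uniformly in $f$. Since $nAb\to\infty$, each of the other observations satisfies
$$\ell_0(f(x_j);y_j)\le C\log n+Cy_j^2\Big(1+\frac1{A^2\max\{b,|\phi(x_j)|\}^2}\Big).$$
The sum of these bounds, divided by $n$, has expectation at most $Ca\log n+C/(A^2b)\to0$. This proves (4.4).

**Step 2: near minimizers.** In view of Lemma 4.2, it remains to prove the following along any subsequence. If $P_n\in\mathcal T_{M_n}$ and $W_{\delta_n}(P_n)\to H$, then $d_0(P_n,f^\dagger)\to0$ and $n^{-1/20}\|P_n\|_{L^1}\to\infty$.

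The first statement is Proposition 3.4 with $\kappa=0$, and it implies $\chi_{P_n}\to\mathbf 1_{S^\dagger}$ in $L^1$. Since $0<|S^\dagger|<1$, there are a coordinate direction $\nu$ and $s\in(0,1]$ such that $\chi_{P_n}(x)\ne\chi_{P_n}(x+s\nu)$ on a set whose measure is bounded below.

By (3.2), Lemma 3.1 applies. So for $x$ in a set of measure at least $c$, the polynomial $t\mapsto P_n(x+t\nu)$ has a derivative of modulus at least $M_n^{-K-1}/(8\delta_n)$ at some point. The derivative of a univariate trigonometric polynomial of degree $M$ is bounded by $M(2M+1)$ times the mean modulus of the polynomial. Hence
$$\|P_n\|_{L^1}\ge cM_n^{-K-3}n^{1/10},$$
which proves the second statement. ∎

## 5. Conclusions and future work

We have determined how much additive noise is needed to regularize multiplicative noise when the signal changes sign. For priors of type (S), the answer is governed by the ratio $\log^2(1/\gamma_n)/N_n$, which acts as a surface tension on the sign pattern. The log-determinant term, shown in [7] to be necessary for the correct limit, is also the source of this tension. Matérn priors of high order recover the signs, but at the price of divergence in every $L^p$, $p\geq1$.

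Our results are asymptotic and give no rates of convergence. The scales in Theorem 4.3 are logarithmic in $n$, so the size of the effect at moderate sample sizes is a separate question. We have not treated $\theta\le1/2$, and the exponents in Theorem 4.7 are not optimized. It would be of interest to find the exact relation between the smoothness of the prior and that of the truth at which divergence in $L^1$ begins, and to extend the analysis to nonlinear forward maps.

## Appendix A. Additional proofs

*Proof of (2.1) and (2.2).* Let $A=(y-t)^2$ and $\psi(v)=A/(2v)+\frac12\log v$. Since $|y|\le|y-t|+|t|$, we have $\max\{A,v_\gamma(t)\}\ge\sigma^2y^2/(1+\sigma)^2$. The first bound in (2.1) now follows from $\psi(v)\ge\frac12\log\max\{A,v\}$. The second follows from
$$\psi(v_\delta)-\psi(v_\gamma)\le\int_{v_\gamma}^{v_\delta}\frac{\mathbf 1_{\{v\ge A\}}}{2v}\,\mathrm dv\le\frac12\log\Big(1+\frac{\delta^2}{\max\{A,v_\gamma\}}\Big).$$
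For (2.2), differentiate and use $\sigma|t|\le\sqrt{v_\delta(t)}$ and $v_\delta(t)\ge\delta^2$. ∎

*Proof of Proposition 2.3.* The series converges in $C^1$ almost surely. Each $f^\dagger(x)$ is Gaussian with bounded mean and with variance in $[a_0^2,C]$. Hence $\mathbb E\int|\log|f^\dagger||<\infty$.

Fix a rational direction $\nu$ and $\varepsilon>0$, and write $h=h_M$. Put
$$m=M^{d+1},\qquad\rho=M^{-d-3},\qquad J=4M^{2d+4},\qquad a_*=\min_{|k|_\infty\le J}a_k.$$
In both cases (i) and (ii), $h^{1/3}\le a_*/M^2$ for large $M$. Call $z\in(\mathbb T^d)^m$ *separated* if its entries have pairwise distance at least $\rho$ in the maximum norm. Let $\mathcal Z$ be the σ-compact set of those $z$ for which some $P\in\mathcal T_M$ satisfies $\chi_P(z_i)\ne\chi_P(z_i+h\nu)$ for all $i$.

**Step 1: the volume of $\mathcal Z$.** Let $T=\lfloor1/h\rfloor$ and $D=\dim\mathcal T_M\le CM^d$. The positivity sets of a $D$-dimensional space of functions have VC dimension at most $D$. By Sauer's lemma [19], they induce at most $(N+1)^D$ patterns on any $N$ points.

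Fix $z$ and apply this to the points $z_i+jh\nu$, $0\le j\le T$. By the zero count preceding (2.3), each pattern changes at most $CM$ times along each of the $m$ segments. So at most $(m(T+1)+1)^D(CM)^m$ of the $T^m$ tuples $(z_i+j_ih\nu)_i$ with $0\le j_i<T$ belong to $\mathcal Z$. We average over $z$, and use $D=o(m)$ and $m\le h^{-d-1}$. For large $M$ this gives
$$|\mathcal Z|\le(CMh^{5/6})^m.$$

**Step 2: small values at separated points.** For separated $z$, the covariance matrix of $(f^\dagger(z_i))_i$ dominates $a_*^2\,(D_J(z_i-z_j))_{i,j}$, where $D_J(x)=\sum_{|k|_\infty\le J}e^{ik\cdot x}$. The matrix $(D_J(z_i-z_j))_{i,j}$ has diagonal entries $(2J+1)^d$. Its other entries have modulus at most $(2J+1)^{d-1}\pi/\rho$.

Since $2J+1\ge2\pi m/\rho$, diagonal dominance shows that the covariance matrix is at least $a_*^2I$. Bounding the Gaussian density by its maximum gives
$$\mathbb P\big(f^\dagger(z_i)^2\le h\text{ for all }i\big)\le(\sqrt h/a_*)^m.$$
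Let $V$ be the volume of the set of separated $z\in\mathcal Z$ with $f^\dagger(z_i)^2\le h$ for all $i$. By Step 1,
$$\mathbb EV\le(CMh^{4/3}/a_*)^m\le(Ch/M)^m.$$

**Step 3: conclusion.** Suppose that $B=B_\nu(P,h)$ has $|B|>\varepsilon h$ for some $P\in\mathcal T_M$. By the zero count on lines, $B$ meets any cube of side $2\rho$ in a set of measure at most $CMh\rho^{d-1}$. Since $d\ge2$, any $m$ such cubes cover a part of $B$ of measure at most $Ch/M\le\varepsilon h/2$.

Choosing $z_1,\dots,z_m\in B$ in turn, we conclude that $V\ge(\varepsilon h/2)^m$. By Markov's inequality this has probability at most $(C/(\varepsilon M))^m$, which is summable in $M$. The Borel–Cantelli lemma, applied for every rational $\nu$ and every $\varepsilon=1/i$, $i\in\mathbb N$, completes the proof. ∎
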